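\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lloc}{\mathbb{L}^2_{loc}}
\newcommand{\BMO}{\mathbb{L}^2_{BMO}}
\newcommand{\tU}{\tilde U}

\begin{document}

\title{A short proof of the FBSDE representation of forward performance
criteria with random endowment via comparison with exponential utility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Liang, Sun and Zariphopoulou that
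describes optimal investment under a forward performance criterion with
random endowment by a forward-backward stochastic differential equation
(FBSDE): an optimal strategy yields a solution, and a solution with BMO
martingale part yields an optimal strategy. The setting is theirs. The market
is Brownian with bounded market price of risk, strategies are BMO, the
endowment is bounded, and the criterion satisfies smoothness conditions, a
volatility bound and two-sided bounds on its risk tolerance.

The proof places the increments of the criterion between those of two
exponential utilities. The lower bound gives necessity and the upper bound
gives sufficiency. No expectation is differentiated and no martingale moment
inequality is used, and both integrability hypotheses of the original
necessity statement become unnecessary. We also recover the companion theorem
for the dual FBSDE, with one first-moment condition in place of its two
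integrability hypotheses.
\end{abstract}

\section{Introduction}

This note concerns optimal investment in an incomplete market for an agent who
will receive a bounded payoff $P$ at time $T$, and whose preferences are given
by a forward performance process $U(s,x)$ in the sense of Musiela and
Zariphopoulou \cite{MZ}. The main theorem of Liang, Sun and Zariphopoulou
\cite[Theorem 3.1]{LSZ} represents the optimal strategy through a coupled
FBSDE. A companion result \cite[Theorem 3.8]{LSZ} does the same for the dual
problem.

For deterministic utilities, such representations go back to Horst et al.\
\cite{HHIRZ}. They introduced the backward component $Y$ by requiring the
marginal utility of $X+Y$ to be a martingale, where $X$ is the optimal wealth.
Their method was carried over to continuous semimartingales in \cite{ST}, to
jump diffusions in \cite{SST}, and to forward criteria in \cite{LSZ}; see also
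\cite{LZ} for primal and dual FBSDEs under constraints. Mania and Tevzadze
\cite{MT}, again for deterministic utilities, avoid the square integrability
hypothesis of \cite{HHIRZ,ST} by starting from the duality theorem of Owen and
\v{Z}itkovi\'c \cite{OZ}.

The only proof of \cite[Theorem 3.1]{LSZ} known to us is the original one,
which follows the variational method of \cite{HHIRZ}. For necessity, the
expected performance is differentiated in the direction of a bounded strategy,
and several stochastic integrals are then shown to be true martingales. These
two steps account for a uniform integrability and a square integrability
hypothesis on the unknown optimizer. The driver is computed from the explicit
dynamics of the conjugate of $U$. For sufficiency, Girsanov's theorem is
combined with the reverse H\"older, energy and Burkholder--Davis--Gundy
inequalities.

\subsection{Main contributions}

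\textit{A two-sided comparison in place of the first variation}\smallskip

It is a standing assumption of \cite{LSZ} that the risk tolerance
$-U_x/U_{xx}$ lies between two positive constants $C_l$ and $C_u$. Integrating
twice gives
\begin{equation}\label{sand}
C_l\big(1-e^{-y/C_l}\big)\ \le\ \frac{U(s,x+y)-U(s,x)}{U_x(s,x)}\ \le\
C_u\big(1-e^{-y/C_u}\big),\qquad x,y\in\mathbb{R}.
\end{equation}
We use these two curves where the earlier proofs use the tangent line. With
the tangent line, one must take the expectation of a density times a trading
gain, and this calls for moment estimates. With \eqref{sand}, one meets a
density times the \emph{exponential} of a trading gain. This product is another
stochastic exponential times an explicit factor, and it only remains to see
whether the factor is above or below one.

The resulting proof has two steps:
\[
\pi\text{ is optimal}
\ \overset{\text{Prop.\ \ref{marg}}}{\rightleftarrows}\
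\begin{array}{c}U_x(T,X^\pi_T+P)\text{ is a multiple}\\
\text{of a state price density}\end{array}
\ \overset{\text{Lemma \ref{ito}}}{\rightleftarrows}\
\text{the FBSDE holds},
\]
where the passage from right to left uses the same BMO condition as
\cite{LSZ}. The first step is the comparison just described. The second is one
It\^o--Ventzel computation, which serves both directions and does not involve
the dynamics of the conjugate. Beyond elementary It\^o calculus, the only
results quoted in this proof are the martingale representation theorem and the
It\^o--Ventzel formula. Under the standing assumptions of \cite{LSZ}, recalled
in Section \ref{back}, we obtain their Theorem 3.1 in full, and without its
two integrability hypotheses.

The ingredients have their own history. Inequality \eqref{sand} is an instance
of Pratt's comparison of utilities by risk aversion \cite{Pratt}. Writing
exponential utility as a stochastic exponential times a monotone factor is the
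device of Hu, Imkeller and M\"uller \cite{HIM}. The link between optimal
marginal utility and state prices is classical \cite{KLSX,OZ}, and is developed
for forward criteria without endowment by El Karoui and Mrad \cite{EM}. The
definition of $Y$ is that of \cite{HHIRZ}, and identifying the density before
deriving the FBSDE is the order followed in \cite{MT}. What we believe to be
new is the use of \eqref{sand} to prove both directions of the optimality
criterion for a non-exponential $U$.

\medskip\noindent\textit{The dual FBSDE}\smallskip

The same It\^o--Ventzel computation, read in the dual variable, leads to
\cite[Theorem 3.8]{LSZ}. Its necessity part is proved under one conditional
first-moment hypothesis, which is weaker than the hypotheses of \cite{LSZ}.
This is a complement, and the proof of the main theorem does not depend on it.

\medskip
Section \ref{back} fixes the model, Section \ref{main} states the results and
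Section \ref{concl} comments on their scope. Appendix \ref{appIV} records the
It\^o--Ventzel formula and Appendix \ref{proofs} contains the proofs. The main
theorem is proved completely in \ref{pf1}--\ref{pf4}.

\section{Background}\label{back}

We use the model of \cite[Section 2]{LSZ} and record two elementary lemmas.

\subsection{The market and its exponential densities}

Let $W=(W^1,W^2)$ be a Brownian motion with augmented filtration
$(\F_s)_{s\ge0}$. The interest rate is zero, and the single stock is driven by
$W^1$, with a bounded, progressively measurable market price of risk $\theta$.
Put
\[
dR_s:=\theta_s\,ds+dW^1_s .
\]
Fix $0\le t\le T$. Unless stated otherwise, processes are indexed by $[t,T]$,
and equalities between integrands hold $ds\otimes d\mathbb{P}$-a.e.
Superscripts $1,2$ on vectors denote components.

We write $\E_t[H]:=\E[H^+|\F_t]-\E[H^-|\F_t]$, and call $H$
\emph{conditionally integrable} if $\E_t|H|<\infty$ a.s. The set of
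$\F_t$-measurable random variables with values in $(0,\infty)$ is
$L^{0,+}(\F_t)$.

Let $\Lloc$ be the space of real progressively measurable $h$ with
$\int_t^T|h_r|^2dr<\infty$ a.s. Let $\BMO$ be the subspace of those $h$ for
which $\E[\int_\tau^T|h_r|^2dr\,|\,\F_\tau]$ is bounded by a constant,
uniformly over stopping times $\tau$ with values in $[t,T]$. It contains all
bounded progressively measurable processes. The admissible strategies are
$\A:=\BMO$, and the wealth generated by $\pi\in\A$ from the initial capital
$\xi$ is
\[
X^\pi_s:=\xi+\int_t^s\pi_r\,dR_r .
\]

For $\lambda,q\in\Lloc$, define
\[
M^{\lambda,q}_s:=\exp\Big(-\int_t^s(\lambda_r\,dW^1_r+q_r\,dW^2_r)
-\frac12\int_t^s(|\lambda_r|^2+|q_r|^2)\,dr\Big),\qquad M^q:=M^{\theta,q}.
\]
The processes $M^q$ are the state price densities. The admissible dual
controls are $q\in\mathcal{Q}:=\BMO$.

\begin{lemma}\label{exp}
Let $\lambda,q,\nu\in\Lloc$.
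\begin{enumerate}
\item[(i)] $\E_t[M_T^{\lambda,q}]\le1$, with equality if $\lambda,q\in\BMO$.
\item[(ii)] Every $\F_T$-measurable $m>0$ with $\E_t[m]=1$ equals
$M_T^{\lambda',q'}$ for some $\lambda',q'\in\Lloc$.
\item[(iii)] We have
\begin{equation}\label{fact}
M_T^{\lambda,q}\exp\Big(-\int_t^T\nu_r\,dR_r\Big)
=M_T^{\lambda+\nu,q}\exp\Big(\int_t^T\big(\tfrac12|\nu_r|^2
-\nu_r(\theta_r-\lambda_r)\big)dr\Big).
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{The forward criterion and its conjugate}

The forward performance process $U(s,x)$, $s\ge0$, $x\in\mathbb{R}$, is
progressively measurable, and strictly increasing and strictly concave in $x$.
It is self-generating. We need this property only between $t$ and $T$, where
it reads
\begin{equation}\label{self}
U(t,\xi)=\operatorname*{esssup}_{\pi\in\A}\E_t\big[U(T,X_T^\pi)\big]
\qquad\text{for all }\xi\in\cap_{p\ge1}L^p(\F_t).
\end{equation}
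In particular, the conditional expectations in \eqref{self} exist in
$[-\infty,\infty)$. Furthermore, $U$ satisfies
\begin{equation}\label{spde}
dU(s,x)=\beta(s,x)\,ds+\alpha(s,x)^\top dW_s,\qquad
\beta=\frac{|U_x\theta+\alpha^1_x|^2}{2U_{xx}} .
\end{equation}
Its conjugate is $\tU(s,z):=\sup_{x}(U(s,x)-xz)$, $z>0$. The following
conditions are Assumptions 2.3 and 2.6 of \cite{LSZ}. Together with
\eqref{self} and \eqref{spde}, they are in force from now on.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] $U$ is three times continuously differentiable in $x$, and $U$ and
$\tU$ are $\mathcal{K}^{2,\delta}_{loc}$-semimartingales for some
$\delta\in(0,1]$ (see Appendix \ref{appIV}).
\item[(ii)] For some positive constants $C_l,C_u,C_\alpha$, a.s.\ and for all
$(s,x)$,
\[
C_l\le-\frac{U_x}{U_{xx}}\le C_u,\qquad
\Big|\frac{\alpha^i_x}{U_{xx}}\Big|\le C_\alpha,\quad i=1,2.
\]
\end{enumerate}
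\end{assumption}

\begin{lemma}\label{pratt}
Inequality \eqref{sand} holds. Moreover, $U_x(s,\cdot)$ is a $C^2$
diffeomorphism of $\mathbb{R}$ onto $(0,\infty)$, with inverse
$-\tU_z(s,\cdot)$.
\end{lemma}

\section{The FBSDE representations: a comparison approach}\label{main}

Let $P\in L^\infty(\F_T)$ and $\xi\in\cap_{p\ge1}L^p(\F_t)$. The primal problem
is
\begin{equation}\label{primal}
u^P(t,\xi;T):=\operatorname*{esssup}_{\pi\in\A}J(\pi),\qquad
J(\pi):=\E_t\big[U(T,X^\pi_T+P)\big],
\end{equation}
and $\pi\in\A$ is \emph{optimal} if $J(\pi)=u^P(t,\xi;T)$. Put
$k:=\|P\|_\infty$. By \eqref{self} and the monotonicity of $U$, each $J(\pi)$
exists in $[-\infty,\infty)$, and the value is finite:
\begin{equation}\label{finite}
U(t,\xi-k)\le u^P(t,\xi;T)\le U(t,\xi+k).
\end{equation}

\subsection{Optimal strategies and the primal FBSDE}

Define the random fields
\[
p(s,x):=-\frac{U_x\theta_s+\alpha^1_x}{U_{xx}}(s,x),\qquad
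g(s,x,\zeta):=\frac{\frac12U_{xxx}|\zeta|^2+\alpha^2_{xx}\zeta}{U_{xx}}(s,x).
\]
Note that $|p|\le C_u\|\theta\|_\infty+C_\alpha$. In this notation, the primal
FBSDE \cite[(3.3)]{LSZ} is
\begin{equation}\label{F}
\left\{
\begin{aligned}
X_s&=\xi+\int_t^s\big(p(r,X_r+Y_r)-Z^1_r\big)\,dR_r,\\
Y_s&=P+\int_s^T\big(g(r,X_r+Y_r,Z^2_r)-Z^1_r\theta_r\big)\,dr
-\int_s^TZ_r^\top dW_r .
\end{aligned}\right.
\end{equation}
A solution consists of continuous adapted processes $X,Y$ and of
$Z^1,Z^2\in\Lloc$ for which the integrals exist and the equations hold.

\begin{theorem}\label{thm}
Let Assumption \ref{ass} hold, $P\in L^\infty(\F_T)$ and
$\xi\in\cap_{p\ge1}L^p(\F_t)$.
\begin{enumerate}
\item[(i)] If $\pi^*\in\A$ is optimal for \eqref{primal}, then \eqref{F} has a
solution $(X,Y,Z)$ with $X=X^{\pi^*}$ and
\begin{equation}\label{pistar}
\pi^*_s=p(s,X_s+Y_s)-Z^1_s .
\end{equation}
\item[(ii)] If $(X,Y,Z)$ solves \eqref{F} and $Z^1,Z^2\in\BMO$, then
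\eqref{pistar} defines an optimal strategy $\pi^*\in\A$. Moreover,
$X=X^{\pi^*}$ and $u^P(t,\xi;T)=\E_t[U(T,X_T+P)]$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (ii) is \cite[Theorem 3.1(ii)]{LSZ}. Part (i) is
\cite[Theorem 3.1(i)]{LSZ} with two hypotheses deleted: the square
integrability of $U_x(T,X_T^{\pi^*}+P)$, and the uniform integrability of the
difference quotients of $U(T,X_T^{\pi^*+\varepsilon\pi}+P)$ for bounded $\pi$.
It was already observed in \cite[Section 3]{HHIRZ} and
\cite[Remark 3.2]{LSZ} that the first implies the second under an exponential
growth condition on $U_x$.
\end{remark}

The theorem is a consequence of the next two statements.

\begin{proposition}\label{marg}
Let $\pi\in\A$.
\begin{enumerate}
\item[(i)] If $\pi$ is optimal, there are $\eta\in L^{0,+}(\F_t)$ and
$q\in\Lloc$ such that
\begin{equation}\label{foc}
U_x(T,X^\pi_T+P)=\eta M^q_T .
\end{equation}
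\item[(ii)] If \eqref{foc} holds with $\eta\in L^{0,+}(\F_t)$ and $q\in\BMO$,
then $\pi$ is optimal.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{ito}
Let $V$ be an It\^o process, and let $\zeta$ be its $dW^2$-coefficient. Then
$U_x(\cdot,V)=U_x(t,V_t)M^q$ for some $q\in\Lloc$ if and only if
\begin{equation}\label{V}
dV_s=-g(s,V_s,\zeta_s)\,ds+p(s,V_s)\,dR_s+\zeta_s\,dW^2_s .
\end{equation}
In that case,
\begin{equation}\label{q}
q_s=-\frac{U_{xx}(s,V_s)\zeta_s+\alpha^2_x(s,V_s)}{U_x(s,V_s)},
\qquad\text{and so}\qquad |q_s|\le\frac{|\zeta_s|+C_\alpha}{C_l}.
\end{equation}
\end{lemma}

Equation \eqref{V} is the sum of the two equations in \eqref{F}. The FBSDE
therefore says that $X$ is a wealth process, that $U_x(\cdot,X+Y)$ is a
multiple of a state price density, and that $Y_T=P$.

\subsection{Optimal densities and the dual FBSDE}

For $\eta\in L^{0,+}(\F_t)$, the dual problem is
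\begin{equation}\label{dual}
\tilde u^P(t,\eta;T):=\operatorname*{essinf}_{q\in\mathcal{Q}}\tilde J(q),\qquad
\tilde J(q):=\E_t\big[\tU(T,\eta M^q_T)+\eta M^q_TP\big].
\end{equation}
Let $\tilde\alpha$ be the volatility of $\tU$, and set
\[
\tilde q(s,z,\zeta):=\frac{\zeta+\tilde\alpha^2_z(s,z)}{z\,\tU_{zz}(s,z)},\qquad
\tilde g(s,z,\zeta):=-\frac{\partial}{\partial z}
\bigg(\frac{\frac12|\zeta|^2+\tilde\alpha^2_z(s,z)\zeta}{\tU_{zz}(s,z)}\bigg).
\]
On expanding the derivative, one sees that the dual FBSDE
\cite[(3.16)]{LSZ} is
\begin{equation}\label{DF}
\left\{
\begin{aligned}
D_s&=\eta-\int_t^sD_r\big(\theta_r\,dW^1_r+\tilde q(r,D_r,Z^2_r)\,dW^2_r\big),\\
Y_s&=P+\int_s^T\big(\tilde g(r,D_r,Z^2_r)-Z^1_r\theta_r\big)\,dr
-\int_s^TZ_r^\top dW_r .
\end{aligned}\right.
\end{equation}

\begin{theorem}\label{dthm}
Let Assumption \ref{ass} hold, $P\in L^\infty(\F_T)$ and
$\eta\in L^{0,+}(\F_t)$.
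\begin{enumerate}
\item[(i)] Let $q^*\in\mathcal{Q}$ be optimal for \eqref{dual}, put
$D:=\eta M^{q^*}$, and suppose that $D_T\tU_z(T,D_T)$ is conditionally
integrable. Then there are $Y,Z$ such that $(D,Y,Z)$ solves \eqref{DF} and
$q^*_s=\tilde q(s,D_s,Z^2_s)$.
\item[(ii)] If $(D,Y,Z)$ solves \eqref{DF} with $D>0$ and $Z^1,Z^2\in\BMO$, then
$q^*_s:=\tilde q(s,D_s,Z^2_s)$ belongs to $\mathcal{Q}$ and is optimal.
Moreover, $D=\eta M^{q^*}$ and
$\tilde u^P(t,\eta;T)=\E_t[\tU(T,D_T)+D_TP]$.
\end{enumerate}
\end{theorem}

\begin{remark}
In \cite[Theorem 3.8(i)]{LSZ}, the variable $D_T(\tU_z(T,D_T)+P)$ is assumed
to be square integrable, and a uniform integrability condition is added. Since
$\E_t|D_TP|\le k\eta$, the first of these already implies our hypothesis.
\end{remark}

\section{Conclusions}\label{concl}

Under the standing assumptions of \cite{LSZ}, the primal FBSDE representation
follows from the inequality \eqref{sand}, the identity \eqref{fact} and one
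It\^o--Ventzel computation. The lower bound on risk tolerance drives necessity
and the upper bound drives sufficiency. The argument relies on these bounds,
so it does not replace the variational method of \cite{HHIRZ} for utilities
that lack them. Like the theorems it reproves, it makes no claim that an
optimizer exists.

\appendix

\section{The It\^o--Ventzel formula}\label{appIV}

Let $I$ be $\mathbb{R}$ or $(0,\infty)$, and let
$dF(s,x)=\phi(s,x)ds+\psi(s,x)^\top dW_s$, $x\in I$, be a progressive random
field. It is a $\mathcal{K}^{2,\delta}_{loc}$-semimartingale if $F(0,\cdot)$,
$\int_0^s\phi(r,\cdot)dr$ and $\int_0^s\psi(r,\cdot)^\top dW_r$ are locally
$C^{2,\delta}$ and, for each compact $K\subset I$, the $C^{2,\delta}(K)$-norms
of the two integrals are a.s.\ locally integrable and locally square
integrable in $s$, respectively.

We use the differentiation rule and the It\^o--Ventzel formula of Kunita
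\cite[Chapter 3]{Ku}, in the following combined form; see also
\cite[Sections 1--2]{EM} and \cite[Appendix A]{LSZ}.

\begin{theorem}\label{IV}
Let $F$ be a $\mathcal{K}^{2,\delta}_{loc}$-semimartingale of class $C^3$ in
$x$. Then $\phi$ and $\psi$ are $C^2$ in $x$. For every $I$-valued It\^o
process $V$, the process $F_x(s,V_s)$ is an It\^o process, and
\[
dF_x(s,V_s)=\phi_x\,ds+\psi_x^\top dW_s+F_{xx}\,dV_s
+\tfrac12F_{xxx}\,d\langle V\rangle_s+\psi_{xx}^\top\,d\langle W,V\rangle_s ,
\]
where all fields are evaluated at $(s,V_s)$.
\end{theorem}

By Assumption \ref{ass}(i) and Lemma \ref{pratt}, this applies to $F=U$ and to
$F=\tU$.

\section{Proofs}\label{proofs}

\subsection{Proofs of Lemmas \ref{exp} and \ref{pratt}}\label{pf1}

\textbf{Lemma \ref{exp}.} (i) The process $M:=M^{\lambda,q}$ is a positive
local martingale, hence a supermartingale. The case of equality is Kazamaki's
criterion \cite[Theorem 2.3]{Ka}, whose proof we recall. If
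$\lambda,q\in\BMO$, Jensen's inequality gives a constant $c>0$ such that, for
all stopping times $\tau$ with values in $[t,T]$,
\[
\E[M_T/M_\tau\,|\,\F_\tau]\ge\exp\Big(-\frac12\,
\E\Big[\int_\tau^T(|\lambda_r|^2+|q_r|^2)\,dr\,\Big|\,\F_\tau\Big]\Big)\ge c .
\]
Thus $M_\tau\le c^{-1}\E[M_T|\F_\tau]$. The family $(M_\tau)$ is therefore
uniformly integrable, and $M$ is a martingale.

(ii) By martingale representation, $m_s:=\E[m|\F_s]$ satisfies
$dm_s=\varphi_s^\top dW_s$ and $m_t=1$. Its paths are continuous, and they are
strictly positive because $m>0$. Take $(\lambda'_s,q'_s):=-\varphi_s^\top/m_s$.

(iii) Take logarithms and expand $|\lambda+\nu|^2$. \qed

\medskip\noindent\textbf{Lemma \ref{pratt}.} Assumption \ref{ass}(ii) says that
$-1/C_l\le\partial_x\ln U_x\le-1/C_u$. Hence
\[
e^{-r/C_l}\le\frac{U_x(s,x+r)}{U_x(s,x)}\le e^{-r/C_u}\quad\text{for }r\ge0,
\]
and both inequalities are reversed for $r\le0$. Integrating from $0$ to $y$
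gives \eqref{sand} for either sign of $y$. The same bounds show that
$U_x(s,\cdot)$ maps $\mathbb{R}$ onto $(0,\infty)$, and it is a $C^2$
diffeomorphism because $U_{xx}<0$. The supremum defining $\tU(s,z)$ is attained
where $U_x(s,x)=z$, so $\tU_z(s,z)=-x$. \qed

\subsection{Proof of Proposition \ref{marg}}\label{pf2}

Write $G:=X^\pi_T+P$.

\medskip\noindent\textbf{Part (i).} \underline{Step 1}. The lower bound in
\eqref{sand} with $y=1$, followed by \eqref{self}, gives
\begin{equation}\label{L1}
C_l\big(1-e^{-1/C_l}\big)\,\E_t[U_x(T,G)]\le U(t,\xi+k+1)-J(\pi).
\end{equation}
As $\pi$ is optimal, $J(\pi)$ is finite by \eqref{finite}. Hence
$\eta:=\E_t[U_x(T,G)]$ belongs to $L^{0,+}(\F_t)$, and Lemma \ref{exp}(ii)
yields $U_x(T,G)=\eta M_T^{\lambda,q}$ with $\lambda,q\in\Lloc$. It remains to
show that $\lambda=\theta$.

\underline{Step 2}. Fix $n\in\mathbb{N}$ and let
$\nu:=(\theta-\lambda)\mathbf{1}_{\{|\theta-\lambda|\le n\}}$. Then
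$\pi+C_l\nu\in\A$ and $\nu(\theta-\lambda)=|\nu|^2$. The lower bound in
\eqref{sand} with $y=C_l\int_t^T\nu\,dR$, together with \eqref{fact}, gives
\[
U\big(T,X_T^{\pi+C_l\nu}+P\big)\ge U(T,G)+C_l\eta
\Big(M_T^{\lambda,q}-M_T^{\lambda+\nu,q}\,e^{-\frac12\int_t^T|\nu_r|^2dr}\Big).
\]
Apply $\E_t$. Since $\pi$ is optimal and
$\E_t[M_T^{\lambda,q}]=1\ge\E_t[M_T^{\lambda+\nu,q}]$, we obtain
\[
0\ge J(\pi+C_l\nu)-J(\pi)\ge C_l\eta\,
\E_t\Big[M_T^{\lambda+\nu,q}\Big(1-e^{-\frac12\int_t^T|\nu_r|^2dr}\Big)\Big].
\]
This forces $\nu=0$. As $n$ is arbitrary, $\lambda=\theta$.

\medskip\noindent\textbf{Part (ii).} Let $\pi'\in\A$ and
$\nu:=(\pi'-\pi)/C_u\in\BMO$. The upper bound in \eqref{sand}, together with
\eqref{fact} for $\lambda=\theta$, gives
\[
U\big(T,X_T^{\pi'}+P\big)-U(T,G)
\le C_u\eta\Big(M_T^{\theta,q}-M_T^{\theta+\nu,q}\,e^{\frac12\int_t^T|\nu_r|^2dr}\Big)
\le C_u\eta\big(M_T^{\theta,q}-M_T^{\theta+\nu,q}\big).
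\]
Both densities on the right have conditional mean one, by Lemma \ref{exp}(i).
Hence $J(\pi')\le J(\pi)$. \qed

\subsection{Proof of Lemma \ref{ito}}\label{pf3}

By \eqref{spde},
$-\beta=\max_{a\in\mathbb{R}}\{(U_x\theta+\alpha^1_x)a+\frac12U_{xx}|a|^2\}$,
and the maximum is attained at $a=p$. When we differentiate in $x$, the terms
containing $p_x$ therefore cancel, and
\begin{equation}\label{env}
\beta_x+(U_{xx}\theta+\alpha^1_{xx})p+\tfrac12U_{xxx}|p|^2=0 .
\end{equation}
Write $dV=b\,ds+a\,dR+\zeta\,dW^2$ and $D_s:=U_x(s,V_s)$. By Theorem \ref{IV},
with all fields evaluated along $V$,
\begin{align*}
dD={}&\big[\beta_x+(U_{xx}\theta+\alpha^1_{xx})a+\tfrac12U_{xxx}|a|^2\big]ds
+U_{xx}\big(b+g(s,V,\zeta)\big)ds\\
&+(U_{xx}a+\alpha^1_x)\,dW^1+(U_{xx}\zeta+\alpha^2_x)\,dW^2 .
\end{align*}
Now $D=D_tM^q$ is equivalent to $dD=-U_x\,(\theta\,dW^1+q\,dW^2)$. The
$dW^1$-coefficients agree if and only if $a=p$. In that case the square bracket
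vanishes by \eqref{env}, so the drift is zero if and only if $b=-g$. The
$dW^2$-coefficients agree if and only if $q$ is given by \eqref{q}. The bound in
\eqref{q} follows from Assumption \ref{ass}(ii), and shows that this $q$ lies in
$\Lloc$. \qed

\subsection{Proof of Theorem \ref{thm}}\label{pf4}

With $V=X+Y$, the system \eqref{F} reads
\begin{equation}\label{Fd}
\begin{aligned}
dX&=\big(p(s,V)-Z^1\big)\,dR, & X_t&=\xi,\\
dY&=-g(s,V,Z^2)\,ds+Z^1dR+Z^2dW^2,\qquad & Y_T&=P.
\end{aligned}
\end{equation}

\noindent\textbf{Part (i).} Take $\eta$ and $q$ from Proposition \ref{marg}(i),
and put $V_s:=-\tU_z(s,\eta M^q_s)$. This is an It\^o process by Theorem
\ref{IV}. It satisfies $U_x(\cdot,V)=\eta M^q$, so \eqref{V} holds by Lemma
\ref{ito}, and $V_T=X_T^{\pi^*}+P$ by \eqref{foc}. Set
\[
X:=X^{\pi^*},\qquad Y:=V-X,\qquad Z^1:=p(\cdot,V)-\pi^*,\qquad Z^2:=\zeta .
\]
Then \eqref{pistar} and the first line of \eqref{Fd} hold by definition.
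Subtracting that line from \eqref{V} gives the second.

\medskip\noindent\textbf{Part (ii).} Since $p$ is bounded and $Z^1\in\BMO$, we
have $\pi^*\in\A$, and $X=X^{\pi^*}$ by \eqref{Fd}. Adding the two lines of
\eqref{Fd} gives \eqref{V} with $\zeta=Z^2$. By Lemma \ref{ito},
$U_x(T,X_T+P)=U_x(t,V_t)M_T^q$, where $q\in\BMO$ by \eqref{q}. Proposition
\ref{marg}(ii) shows that $\pi^*$ is optimal, that is,
$u^P(t,\xi;T)=\E_t[U(T,X_T+P)]$. \qed

\subsection{Proof of Theorem \ref{dthm}}

We begin with three preliminary steps. For $q\in\mathcal{Q}$, let
$d\Q:=M^q_T\,d\mathbb{P}$ and $dB:=dW^2+q\,ds$. By Girsanov's theorem, the
increments of $(R,B)$ on $[t,T]$ are those of a $\Q$-Brownian motion.

\underline{Step 1}. For $\pi\in\A$ and $q\in\mathcal{Q}$,
\begin{equation}\label{budget}
M^q_T\int_t^T\pi_r\,dR_r\quad\text{is integrable and has conditional mean zero
given }\F_t.
\end{equation}
It suffices to show that $\E^\Q\int_t^T|\pi_r|^2dr<\infty$. This is known from
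BMO theory \cite{Ka}; we give a direct argument in the spirit of \cite{CM}. Let
$h:=|\pi|^2+|\theta|^2+|q|^2$ and $K_s:=\E[\int_s^Th_r\,dr|\F_s]$. Then
$0\le K\le C$ for a constant $C$, and $dK=-h\,ds+\varphi^\top dW$ for some
$\varphi$. Under $\Q$, the process $e^{-K}$ has drift
\[
e^{-K}\big(h+\varphi^1\theta+\varphi^2q+\tfrac12|\varphi|^2\big)\ge e^{-C}|\pi|^2 .
\]
Since $0<e^{-K}\le1$, localization and monotone convergence give
$\E^\Q\int_t^T|\pi_r|^2dr\le e^C$.

\underline{Step 2}. We check that $\tilde J(q)$ exists in $(-\infty,\infty]$
for every $q\in\mathcal{Q}$, and that $\tilde J(q^*)$ is finite under the
hypothesis of (i). The essential supremum in \eqref{self} is the supremum of a
countable subfamily. Hence there are $\pi^n\in\A$ such that, with
$G_n:=\int_t^T\pi^n\,dR$, the events $\{\E_t[U(T,G_n)]>-\infty\}$ cover $\Omega$
a.s. On the $n$-th event, $U(T,G_n)$ is conditionally integrable. So is
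$U_x(T,G_n)$, by \eqref{L1} with $\xi=P=0$, an inequality that did not use
optimality. Both claims now follow from \eqref{budget} and
\[
U(T,G_n)-zG_n\le\tU(T,z)\le U(T,G_n)+C_uU_x(T,G_n)+z\tU_z(T,z),\qquad z>0 .
\]
Here the upper bound comes from $\tU=U(\cdot,-\tU_z)+z\tU_z$ and \eqref{sand}.

\underline{Step 3}. Let $x=-\tU_z(s,z)$. Differentiating
$U_x(s,-\tU_z(s,z))=z$ in $z$ gives $\tU_{zz}=-1/U_{xx}$. Applying Theorem
\ref{IV} to the same identity and comparing the $dW$-terms gives
$\tilde\alpha_z=\alpha_x/U_{xx}$, first for all rational $z$ and then for all
$z$ by continuity. Since $\partial_z=U_{xx}^{-1}\partial_x$, we conclude that
\begin{equation}\label{dict}
\tilde q(s,z,\zeta)=-\frac{U_{xx}\zeta+\alpha^2_x}{U_x}(s,x),\qquad
\tilde g(s,z,\zeta)
=\frac{\partial_x\big(\frac12U_{xx}|\zeta|^2+\alpha^2_x\zeta\big)}{U_{xx}}(s,x)
=g(s,x,\zeta).
\end{equation}

\medskip\noindent\textbf{Part (i).} Let $\Q$ and $B$ correspond to $q^*$. Put
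$V:=-\tU_z(\cdot,D)$ and $X_s:=\E^\Q[V_T-P|\F_s]$. By hypothesis,
$\E^\Q_t|V_T-P|<\infty$, so $X$ is an $\F_t$-measurable multiple of a
$\Q$-martingale. Martingale representation, applied to $M^{q^*}X$, shows that
$X$ is an It\^o process. It has no drift under $\Q$, so
\[
dX=\pi\,dR+\kappa\,dB\qquad\text{for some }\pi,\kappa\in\Lloc .
\]

We claim that $\kappa=0$. Fix $n\in\mathbb{N}$, and let
\[
\tau:=\inf\Big\{s\ge t:\Big|\int_t^s\kappa\,dB\Big|
+\int_t^s(|\pi|^2+|\kappa|^2)\,dr\ge n\Big\}\wedge T,\qquad
L_s:=\int_t^{s\wedge\tau}\kappa\,dB .
\]
Choose $0<\varepsilon<\min\{1/(2n),1/C_u\}$. Then $1+\varepsilon L\ge\frac12$,
and the product rule gives
\[
M^{q^*}(1+\varepsilon L)=M^{q},\qquad
q:=q^*-\frac{\varepsilon\kappa\mathbf{1}_{[t,\tau]}}{1+\varepsilon L}\in\mathcal{Q}.
\]
Since $z\tU_{zz}\le C_u$, Taylor's formula gives
\[
\tU(T,z(1+l))\le\tU(T,z)+z\tU_z(T,z)\,l+C_uz|l|^2,\qquad z>0,\quad l\ge-\tfrac12 .
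\]
Also, $\E^\Q_t[X_TL_T]=\E^\Q_t[X_\tau L_\tau]=\E^\Q_t|L_T|^2$, because $R$ and
$B$ are orthogonal. Taking $z=D_T$ and $l=\varepsilon L_T$, and recalling that
$\tU_z(T,D_T)+P=-X_T$, we find
\[
0\le\tilde J(q)-\tilde J(q^*)
\le\eta\,\E^\Q_t\big[-\varepsilon X_TL_T+C_u\varepsilon^2|L_T|^2\big]
=-\eta\varepsilon(1-C_u\varepsilon)\,\E^\Q_t|L_T|^2 .
\]
So $\kappa=0$ on $[t,\tau]$. Almost surely $\tau=T$ for large $n$, and the claim
follows.

By Lemma \ref{ito}, $V$ satisfies \eqref{V} and $q^*$ is given by \eqref{q}.
Set $Y:=V-X$ and $Z:=(p(\cdot,V)-\pi,\zeta)$. Then the second line of
\eqref{Fd} holds. By \eqref{dict}, $q^*=\tilde q(\cdot,D,Z^2)$ and $(D,Y,Z)$
solves \eqref{DF}.

\medskip\noindent\textbf{Part (ii).} By \eqref{dict} and Assumption
\ref{ass}(ii), $|q^*|\le(|Z^2|+C_\alpha)/C_l$. Thus $q^*\in\mathcal{Q}$, and the
forward equation gives $D=\eta M^{q^*}$. By Lemma \ref{ito},
$V:=-\tU_z(\cdot,D)$ satisfies \eqref{V}, and comparing \eqref{q} with
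\eqref{dict} shows that $\zeta=Z^2$. Hence $X:=V-Y$ satisfies $dX=\pi\,dR$ with
$\pi:=p(\cdot,V)-Z^1\in\A$.

Let $q\in\mathcal{Q}$ and $D':=\eta M^q$. Since $\tU(T,\cdot)$ is convex and
$\tU_z(T,D_T)+P=-X_T$,
\[
\tU(T,D'_T)+D'_TP\ge\tU(T,D_T)+D_TP-X_T(D'_T-D_T).
\]
By \eqref{budget}, $\E_t[X_TD'_T]=\eta X_t=\E_t[X_TD_T]$. Therefore
$\tilde J(q)\ge\tilde J(q^*)$. \qed

\end{document}
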